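# Estimating many-qubit Hamiltonians with a single finite difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The couplings and decay rates of a quantum device can be read off from time derivatives of few-qubit observables. Stilck França, Markovich, Dobrovitski, Werner and Borregaard proved that this can be done to error $\epsilon$ with $\epsilon^{-2}\,\mathrm{polylog}(\epsilon^{-1})$ samples, using polylogarithmically many evolution times, none shorter than $1/\mathrm{polylog}(\epsilon^{-1})$. We give an elementary proof of their theorem. The device is probed at the times $t_0,4t_0,9t_0,\dots$, and the difference quotients are combined with binomial weights. The estimate is stable because the central binomial coefficient is the largest one. The proof needs no Lieb–Robinson bound, Chebyshev nodes, Markov inequality, interpolation remainder or iteration. The same formula covers long-range interactions and the parallel estimation of all parameters.

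## I. Introduction

Calibrating a quantum processor means finding the couplings and decay rates in its Master equation. These parameters are linear combinations of derivatives of few-qubit expectation values at time zero [2, 3]. A two-point difference quotient estimates such a derivative to error $\epsilon$, but it needs evolution times of order $\epsilon$ and of order $\epsilon^{-4}$ samples.

Stilck França *et al.* [1] showed that inverse-polylogarithmic times and $\epsilon^{-2}\,\mathrm{polylog}(\epsilon^{-1})$ samples suffice. They truncate the dynamics by a Lieb–Robinson bound and approximate the result by a polynomial. They then recover the polynomial by the robust regression of Ref. [4] and control its derivative by the Markov brothers' inequalities.

This argument has since been shortened. Gu, Cincio and Coles [5] used a factorial bound on nested commutators together with Chebyshev interpolation. The simplest proof we know is contained in the work of Arad, Chen, Guo, Rebentrost and Yu [6], which also treats multi-qubit noise. They prove the factorial bound for Lindbladians and differentiate the interpolant through the Chebyshev–Lobatto nodes. Their analysis rests on a bound for the differentiation weights and on the error of the differentiated interpolant. Chebyshev interpolation or robust regression plays a similar role in Refs. [7–10]. A different method reaches constant time resolution by solving a nonlinear system, which requires a convergence analysis [11–13].

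In this article we remove the approximation theory from the proof. The substitution $t=t_0x^2$ turns the endpoint $t=0$ into the centre of a symmetric grid, where an ordinary central difference applies.

The resulting weights are classical [14]. Shin and Tong [15] use them in Hamiltonian learning, at equally spaced times, for a signal that is made even by quantum control. Perfect squares also replace Markov's inequality in Špalek's dual polynomial for the OR function [16]. Our contribution is to observe that sampling the uncontrolled evolution at square times proves the theorem of Ref. [1]. The other ingredients are known: the factorial bound [5, 6], local inversion of the Pauli expansion [6, 8, 12] and process shadows [1]. We prove each in the form we need.

## II. Results

We make two assumptions on the $n$-qubit device.

1. As in Ref. [1], observables evolve under a time-independent Lindbladian with a $k$-body Hamiltonian and arbitrary single-qubit noise,
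$$
\mathcal L(O)=i[H,O]+\sum_{s=1}^n\sum_{\mu,\nu=1}^3\gamma^{(s)}_{\mu\nu}\Big(\sigma^{(s)}_\nu O\sigma^{(s)}_\mu-\tfrac12\{\sigma^{(s)}_\nu\sigma^{(s)}_\mu,O\}\Big).\tag{1}
$$
Here $H=\sum_{P\ne I}a_PP$ is a real combination of Pauli strings of weight at most $k$, and each matrix $\gamma^{(s)}$ is positive semidefinite.

2. Let $\mathcal L_A$ collect the terms of Eq. (1) with support $A$. We know a number $g\ge1$ such that
$$
\sum_{A\ni s}\|\mathcal L_A\|\le g\qquad\text{for every qubit }s.\tag{2}
$$

Throughout, $\|\cdot\|$ is the operator norm, or the norm it induces on linear maps. Bounded finite-range interactions on a $D$-dimensional lattice satisfy Eq. (2) with $g=\mathcal O(1)$. The interaction graph need not be known.

A *Pauli expectation value on $Y$* is a number $\operatorname{tr}[\rho\,e^{t\mathcal L}(O)]$, where $O$ is a Pauli string on the set of qubits $Y$, and $\rho$ is a product of Pauli eigenstates on $Y$ and maximally mixed elsewhere. These are the data used in Ref. [1]. The protocol has three stages.

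**Classical pre-processing.** Assign the pair $(P,Q)=(P,I)$ to the parameter $a_P$, and the pair $(P,Q)=(\sigma_\nu^{(s)},\sigma_\mu^{(s)})$ to $\gamma^{(s)}_{\mu\nu}$. Let $Y$ be the support of $P$ and define
$$
f(t)=K(e^{t\mathcal L}),\qquad K(\Phi)=4^{-|Y|}\sum_{O}2^{-n}\operatorname{tr}[P\,\Phi(O)\,Q\,O],\tag{3}
$$
where $O$ runs over the $4^{|Y|}$ Pauli strings on $Y$. By Lemma A.1, $f(t)$ is an average of Pauli expectation values with known phases.

**Quantum processing.** Measure an estimate $y_j$ of $f(t_j)$ at each of the times $t_j=j^2t_0$, $j=1,\dots,m$.

**Classical post-processing.** Compute
$$
\hat\theta=\sum_{j=1}^m w_j\,\frac{y_j}{t_j},\qquad w_j=2(-1)^{j-1}\binom{2m}{m+j}\Big/\binom{2m}{m}.\tag{4}
$$
Output $\hat\theta$ for a noise parameter and $\operatorname{Im}\hat\theta$ for a Hamiltonian parameter.

### A. Choosing the evolution times

The quotient $f(t)/t$ is close to a polynomial $p$ of degree less than $m$, and we want $p(0)$. A high-order difference of a polynomial vanishes. This gives a linear relation among its values, whose coefficients form a row of Pascal's triangle up to sign.

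For equally spaced times, the unknown $p(0)$ sits at the end of the row, with coefficient $1$. Solving for it amplifies errors by $2^m-1$.

For square times, we take the difference of $x\mapsto p(t_0x^2)$ over $x=-m,\dots,m$. Negative $x$ needs no backward evolution, since $x$ and $-x$ describe the same experiment. The unknown now sits in the middle of the row and has the largest coefficient. Solving for it gives the weights in Eq. (4), and $|w_j|\le2$.

## III. Conclusion and Discussion

The guarantee of Ref. [1] follows from one finite-difference identity and a count of the terms in $\mathcal L^r(O)$. The table compares the analytic steps with those of the earlier proofs.

| Step | Ref. [1] | Ref. [6] | This article |
|---|---|---|---|
| Locality | Lieb–Robinson bound | factorial bound | factorial bound |
| Estimator | $\ell_1$ and iterated $\ell_\infty$ regression | derivative of the Chebyshev–Lobatto interpolant | binomial sum |
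| Bias | Taylor remainder, Markov inequalities | interpolation remainder | geometric series |
| Noise | regression theorem, Markov inequalities | bound on the differentiation weights | $\binom{2m}{m+j}\le\binom{2m}{m}$ and $\sum j^{-2}<2$ |

Noise is amplified by at most $4m^2/t_m$, the same order as for Chebyshev–Lobatto nodes. In addition, every evolution time is an integer multiple of $t_0$, so a clock with a fixed step suffices. We do not address multi-qubit noise parameters or constant time resolution, for which see Refs. [6, 12, 13].

## IV. Methods

We now state the guarantees formally. Appendices A–D contain the whole proof of the main theorem. Appendices E and F treat the extensions.

### A. Derivative estimation

**Theorem IV.1.** *Let $\mathcal L$ satisfy Eqs. (1) and (2), let $0<\epsilon,\delta<1$, and set*
$$
\Lambda=kg,\qquad m=\Big\lceil\log_2\frac{4\Lambda}{\epsilon}\Big\rceil,\qquad t_0=\frac1{4\Lambda m^2},\qquad \eta=\frac{\epsilon t_0}{8}.\tag{5}
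$$
*Fix a parameter $a_P$ or $\gamma^{(s)}_{\mu\nu}$ with support $Y$. If the Pauli expectation values on $Y$ are known to precision $\eta$ at the times $t_1,\dots,t_m\in[t_0,1/4]$, the protocol returns the parameter with error at most $\epsilon$. For $k,g=\mathcal O(1)$, the required data are obtained with probability at least $1-\delta$ from*
$$
S=\mathcal O\big(\epsilon^{-2}m^5\log(m/\delta)\big)
$$
*samples, independently of $n$.*

Thus $m=\mathcal O(\log\epsilon^{-1})$, $t_0^{-1}=\mathcal O(\log^2\epsilon^{-1})$ and $\eta=\Omega(\epsilon/\log^2\epsilon^{-1})$, and all times lie in the window $[t_0,2+t_0]$. The case $k=2$ gives the main theorem of Ref. [1, Thm. V.2]. The polynomial approximation in [1, Thm. V.1] is an intermediate step that we bypass.

Ref. [1] draws its times at random. Randomness is unnecessary here, but that form of the statement also follows.

**Proposition IV.2.** *Let $k,g=\mathcal O(1)$. Draw $\mathcal O(m^3\log(m/\delta))$ independent times from the Chebyshev or the uniform measure on $[t_0/2,\,2+t_0/2]$. With probability at least $1-\delta$, there are $m$ among them at which data of precision $\eta/2$ give the parameter with error at most $\epsilon$.*

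### B. Generalizations of Thm. IV.1

Theorem IV.1 involves no geometry. It applies unchanged to two-body couplings that decay as $\mathrm{dist}^{-\alpha}$ with $\alpha>D$, since these satisfy Eq. (2). This range is also covered by Ref. [6].

Ref. [1, Thm. F.1] further estimates derivatives for any generator that is assumed to obey a Lieb–Robinson bound with some decay function $h$. Equation (4) handles this case too. Let $B$ be the neighbourhood of radius $l\ge1$ of the support of an observable $O$, and let $\mathcal L_B$ denote the generator truncated to $B$. We take local boundedness in the form $\|\mathcal L_B\|\le g|B|$, as it is used in [1, Lemma D.1].

**Proposition IV.3.** *Let $\mathcal L$ be any Lindbladian, $\rho$ any state, $\|O\|\le1$ and $0<\epsilon\le1/2$. Suppose that $\|\mathcal L_B\|\le g|B|$ and, for some $v>0$ and all $t\geq 0$,*
$$
\|(e^{t\mathcal L}-e^{t\mathcal L_B})(O)\|\le h(l)(e^{vt}-1),\qquad h(l)\le\frac{\epsilon}{2(e^{2.5v}-1)}.\tag{6}
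$$
*Set $\Lambda=2g|B|$, $m=\lceil\log_2\epsilon^{-1}\rceil$ and $t_0=1/(4\Lambda m^2)$. Then the values of $\operatorname{tr}[\rho\,e^{t\mathcal L}(O)]$ at the times $t_j$ and $2t_j$, known to precision $\epsilon/2$, give $\operatorname{tr}[\rho\,\mathcal L(O)]$ with error at most $6\epsilon/t_0$.*

These data cost $\mathcal O(m\epsilon^{-2}\log(m/\delta))$ samples. For $O$ of constant support on a $D$-dimensional lattice, $t_0^{-1}=\mathcal O(l^D\log^2\epsilon^{-1})$. Ref. [1] has $l^{2D}$ in place of $l^D$, both in $t_0^{-1}$ and in the error, and uses $\tilde{\mathcal O}(l^D\log\epsilon^{-1})$ times in place of $2m$.

### C. Parallelizing the measurements

The times in Theorem IV.1 are the same for every parameter. The randomized experiment of Ref. [1] therefore serves all of them at once.

**Corollary IV.4.** *In the setting of Theorem IV.1 with $k,g=\mathcal O(1)$, all parameters can be estimated with error at most $\epsilon$, with probability at least $1-\delta$, from $\mathcal O(\epsilon^{-2}m^5\log(nm/\delta))$ samples. Only product Pauli eigenstates and single-qubit Pauli measurements are used.*

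## Appendix A: Isolating the parameters

**Lemma A.1.** *The function $f$ of Eq. (3) is an average of $8^{|Y|}$ Pauli expectation values on $Y$, each multiplied by a known phase, and $f(0)=0$. Moreover, $f'(0)=\gamma^{(s)}_{\mu\nu}$ for a noise parameter, and $\operatorname{Im}f'(0)=a_P$ for a Hamiltonian parameter.*

*Proof.* The summand in Eq. (3) is $2^{-n}\operatorname{tr}[QOP\,\Phi(O)]$, and $QOP$ is a phase times a Pauli string $R$ on $Y$. Expanding $R$ in a product eigenbasis on $Y$ writes $2^{-n}R$ as a signed average of $2^{|Y|}$ admissible states $\rho$. This proves the first claim.

Let $\Phi(O)=UOV$ with Pauli strings $U,V$. The average of $O\,VQ\,O$ over $O$ equals $VQ$ if $VQ$ acts trivially on $Y$. Otherwise it vanishes, because half of the strings $O$ anticommute with $VQ$. By orthogonality of Pauli strings, $K(\Phi)=1$ if
$$
(U,V)=(PW,QW)\quad\text{for a Pauli string }W\text{ supported outside }Y,
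$$
and $K(\Phi)=0$ otherwise. Since $P\ne I$, this gives $f(0)=K(\mathrm{id})=0$.

If $W\ne I$, then $U$ has weight at least two and $V\neq I$. No such term occurs in Eq. (1). Hence $f'(0)=K(\mathcal L)$ is the coefficient of $O\mapsto POQ$ in $\mathcal L$. For a noise parameter this is $\gamma^{(s)}_{\mu\nu}$. For $Q=I$ it is the coefficient of $P$ in $iH-\frac12\sum\gamma^{(s)}_{\mu\nu}\sigma^{(s)}_\nu\sigma^{(s)}_\mu$. The last sum is Hermitian, so the imaginary part of that coefficient is $a_P$. ∎

## Appendix B: Taylor coefficients of local time evolutions

The following count is the one in Ref. [6].

**Lemma B.1.** *If $O$ is supported on at most $k$ qubits and $\|O\|\le1$, then $\|\mathcal L^r(O)\|\le r!\,(kg)^r$ for all $r\ge0$.*

*Proof.* We show by induction that $\mathcal L^r(O)$ is a sum of operators, each supported on at most $(r+1)k$ qubits, whose norms add up to at most $r!\,(kg)^r$. This holds for $r=0$.

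Let $X$ be one of the summands at step $r$. Then $\mathcal L_A(X)=0$ unless $A$ meets the support of $X$. Equation (2) therefore gives $\sum_A\|\mathcal L_A(X)\|\le(r+1)kg\,\|X\|$. Each $\mathcal L_A(X)$ is supported on at most $(r+2)k$ qubits, which completes the step. ∎

## Appendix C: Derivative estimation at square times

**Lemma C.1.** *The weights of Eq. (4) satisfy $|w_j|\le2$, and $p(0)=\sum_{j=1}^mw_j\,p(t_j)$ for every polynomial $p$ of degree less than $m$.*

*Proof.* The bound holds because $\binom{2m}{m+j}\le\binom{2m}{m}$. The polynomial $x\mapsto p(t_0x^2)$ has degree less than $2m$. Each finite difference lowers the degree, so its $2m$-th difference vanishes:
$$
\sum_{j=-m}^{m}(-1)^j\binom{2m}{m+j}\,p(j^2t_0)=0.
$$
Combine the equal terms $j$ and $-j$, and solve for the term $j=0$. ∎

**Corollary C.2.** *Let $f(t)=\sum_{r\ge1}c_rt^r$ with $|c_r|\le\Lambda^r$, and let $t_0=1/(4\Lambda m^2)$. If $|y_j-f(t_j)|\le\eta$ for all $j$, then*
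$$
|\hat\theta-f'(0)|\le 2\Lambda\,2^{-m}+4\eta/t_0.\tag{7}
$$

*Proof.* Put $p(t)=\sum_{r=1}^mc_rt^{r-1}$, so that $p(0)=f'(0)$. Since $\Lambda t_j\le1/4$,
$$
\Big|\frac{y_j}{t_j}-p(t_j)\Big|\le\sum_{r>m}\Lambda^rt_j^{r-1}+\frac{\eta}{t_j}\le 2\Lambda\,4^{-m}+\frac{\eta}{j^2t_0}.
$$
By Lemma C.1, $|\hat\theta-p(0)|$ is at most twice the sum of these bounds over $j$. Now use $2m\le2^m$ and $\sum_jj^{-2}<2$. ∎

## Appendix D: Choice of parameters and performance guarantee

*Proof of Theorem IV.1.* By Lemma A.1, the data give values $y_j$ within $\eta$ of $f(t_j)$, and $f(0)=0$. By Eq. (3) and Lemma B.1, the Taylor coefficients of $f$ satisfy
$$
|c_r|=\frac{|K(\mathcal L^r)|}{r!}\le\max_O\frac{\|\mathcal L^r(O)\|}{r!}\le\Lambda^r.
$$
So Corollary C.2 applies. With the choices in Eq. (5), each term in Eq. (7) is at most $\epsilon/2$. Lemma A.1 identifies the parameter with $f'(0)$ or its imaginary part, which proves the error bound.

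We need at most $8^km$ expectation values, each the mean of an outcome $\pm1$. By Hoeffding's inequality, an average of $N$ such outcomes misses its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/2}$. By a union bound, $N=\lceil2\eta^{-2}\log(2\cdot8^km/\delta)\rceil$ samples per value suffice. Since $\eta^{-1}=32\Lambda m^2/\epsilon$, the total is as stated. ∎

## Appendix E: Random times and general Lieb–Robinson bounds

*Proof of Proposition IV.2.* Divide $[t_0/2,t_0]$ into consecutive intervals $I_1,\dots,I_m$ of equal length. Both measures have density at least $1/\pi$, so each dilated interval $j^2I_j$ has probability at least $t_0/(2\pi m)$. After $\lceil(2\pi m/t_0)\log(m/\delta)\rceil$ draws, each $j^2I_j$ contains a drawn time $\tau_j$, except with total probability at most $\delta$.

The unique weights with $p(0)=\sum_j\tilde w_jp(\tau_j)$ for all $p$ of degree less than $m$ are the Lagrange weights
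$$
\tilde w_j=\prod_{i\ne j}(1-\tau_j/\tau_i)^{-1}.
$$
For the times $t_j$ they equal $w_j$, by Lemma C.1. Since $\tau_j/j^2$ is nondecreasing in $j$, each ratio $\tau_j/\tau_i$ is at least as far from $1$ as $j^2/i^2$. Hence $|\tilde w_j|\le|w_j|\le2$.

Also $t_j/2\le\tau_j\le t_j$. The proof of Corollary C.2 therefore gives the same bound (7) for the times $\tau_j$, the weights $\tilde w_j$ and precision $\eta/2$. ∎

*Proof of Proposition IV.3.* Put $f(t)=\operatorname{tr}[\rho\,(e^{2t\mathcal L}-e^{t\mathcal L})(O)]$, and define $f_B$ in the same way from $\mathcal L_B$. Then $f'(0)=\operatorname{tr}[\rho\,\mathcal L(O)]$, and the data give values $y_j$ within $\epsilon$ of $f(t_j)$. The function $f_B$ vanishes at $0$, and its $r$-th Taylor coefficient has modulus at most $(2\|\mathcal L_B\|)^r\le\Lambda^r$.

By convexity of $e^{vt}-1$, the norm in Eq. (6) is at most $\epsilon t/5$ for $t\le2.5$. Thus $|f(t)-f_B(t)|\le\epsilon t$ on $[0,1]$, and in particular $|f'(0)-f_B'(0)|\le\epsilon$.

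Replacing $y_j$ by $y_j-f(t_j)+f_B(t_j)$ changes $\hat\theta$ by at most $2m\epsilon$. After this replacement, Corollary C.2 applies to $f_B$ with $\eta=\epsilon$. Altogether,
$$
|\hat\theta-f'(0)|\le(1+2m+2\Lambda)\,\epsilon+4\epsilon/t_0\le6\epsilon/t_0.\qquad∎
$$

## Appendix F: Parallelizing the measurements

*Proof of Corollary IV.4.* Prepare each qubit independently in a uniformly random one of the six Pauli eigenstates, and call the product state $\rho$. Evolve for time $t_j$, then measure each qubit along an independent uniformly random Pauli axis.

For a Pauli string $R$ of weight $|R|$, let $\xi_R=0$ unless the preparation axes agree with $R$ on its support. If they agree, let $\xi_R$ be $3^{|R|}$ times the product of the prepared eigenvalues there. Define $\zeta_O$ in the same way from the measurement axes and outcomes.

Averaging qubit by qubit gives $\mathbb E[\xi_R\,\rho]=2^{-n}R$. The measurement axes agree with $O$ with probability $3^{-|O|}$, so $\mathbb E[\zeta_O\mid\rho]=\operatorname{tr}[\rho\,e^{t_j\mathcal L}(O)]$. Therefore
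$$
\mathbb E[\xi_R\zeta_O]=2^{-n}\operatorname{tr}[R\,e^{t_j\mathcal L}(O)].
$$
Up to phases, these are the summands of Eq. (3).

Both $|\xi_R\zeta_O|$ and $\mathbb E[(\xi_R\zeta_O)^2]$ are at most $3^{|R|+|O|}\le9^k$. By Bernstein's inequality, an average of $N$ runs misses the mean by more than $\eta\le1$ with probability at most $2\exp(-N\eta^2/(4\cdot9^k))$. At most $(16n)^k$ pairs $(R,O)$ occur at each of the $m$ times. Hence $N=\mathcal O(9^kk\,\eta^{-2}\log(nm/\delta))$ runs per time give every $f(t_j)$, for every parameter, to precision $\eta$ with probability at least $1-\delta$. The error bound of Appendix D now applies to all parameters. ∎
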